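\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\STAB}{STAB}
\DeclareMathOperator{\SSTAB}{SSTAB}
\DeclareMathOperator{\CONE}{CONE}
\DeclareMathOperator{\ThetaBody}{TH}
\DeclareMathOperator{\CTH}{CTH}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zE}[1]{z^{\mathcal{E}}_{#1}(G)}
\newcommand{\zC}[1]{z^{\mathcal{C}}_{#1}(G)}
\newcommand{\zS}[1]{z^{\mathcal{S}}_{#1}(G)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{A Short Conic Comparison of the Exact Subgraph Hierarchies
for the Stable Set Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
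Let $G$ be a graph. Its Lov\'asz theta function has two standard
formulations as a semidefinite program (SDP). Tightening the larger one
with exact subgraph constraints (ESCs) gives the exact subgraph
hierarchy (ESH). Tightening the smaller one with ESCs or with scaled
ESCs gives the compressed ESH (CESH) or the scaled ESH (SESH). Gaar
proved that for every choice of subgraphs the ESH bound is at most the
CESH bound, and that the CESH and the SESH bounds are equal.

In this paper we give one short proof of both theorems. It rests on the
observation that in the smaller SDP an ESC and a scaled ESC are the same
conic constraint. All transformations of convex multipliers in the
original proofs then become unnecessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The stability number $\alpha(G)$ of a graph $G$ with $n$ vertices is the
largest number of pairwise non-adjacent vertices. As it is NP-hard to
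compute, upper bounds are of interest. In 1979 Lov\'asz~\cite{Lovasz}
introduced the upper bound $\vartheta(G)$ and expressed it as a
semidefinite program (SDP) with a matrix of order $n$, which we
call~\eqref{eq:Tn}. A second SDP for $\vartheta(G)$, with a matrix of
order $n+1$, is due to Gr\"otschel, Lov\'asz and Schrijver~\cite{GLS}.
We call it~\eqref{eq:Tn1}.

Gruber and Rendl~\cite{GruberRendl} showed that dividing by the trace
maps a nonzero solution of~\eqref{eq:Tn1} to a solution
of~\eqref{eq:Tn} whose value is at least as large. Galli and
Letchford~\cite{GalliLetchford} extended this to the case that the same
homogeneous inequalities are added to both SDPs.

In 2015 Adams, Anjos, Rendl and Wiegele~\cite{AARW}
strengthened~\eqref{eq:Tn1} by exact subgraph constraints (ESCs), which
leads to the exact subgraph hierarchy (ESH). Later Gaar~\cite{Gaar}
built two hierarchies on~\eqref{eq:Tn}: the compressed ESH (CESH), which
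uses the same ESCs, and the scaled ESH (SESH), which uses scaled ESCs
(SESCs). The main theorem of that paper~\cite[Theorem~1]{Gaar} says that
the ESH is at least as strong as the CESH for every choice of subgraphs.
A second theorem~\cite[Theorem~2]{Gaar} says that the CESH and the SESH
agree. The polytopes behind the ESCs have inhomogeneous facets, so the
result of Galli and Letchford does not apply to them as it stands.
The proofs in~\cite{Gaar}, which are the only ones we know of, instead
transform the multipliers of convex combinations explicitly.

In this paper we observe that inside~\eqref{eq:Tn} the ESCs are
homogeneous after all. Every nonzero stable set matrix has trace at
least one, so in a non-negative combination of such matrices with trace
at most one the multipliers automatically sum to at most one. Hence the
polytopes can be replaced by the cone they generate. The ESC and the
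SESC have the same cone, which gives the second theorem. A cone is
closed under the scaling of Gruber and Rendl, which gives the main
theorem. The proof is self-contained and uses no cited result.

Section~\ref{sec:hierarchies} contains the definitions. In
Section~\ref{sec:comparison} we give the proof and relate it to earlier
work. We record two by-products in Section~\ref{sec:consequences} and
close with Section~\ref{sec:conclusions}.

Throughout, $G=(V,E)$ is a graph with $V=\{1,\dots,n\}$ and
$n\geqslant 1$. All matrices are real and symmetric, $X\succcurlyeq 0$
means that $X$ is positive semidefinite, and $\one$ is the all-ones
vector. For $I\subseteq V$ we write $G_I$ for the induced subgraph and
$X_I$ for the principal submatrix. The sets of convex and of
non-negative combinations of elements of $S$ are $\conv(S)$ and
$\cone(S)$, and the latter always contains $0$.

\section{The Three Exact Subgraph Hierarchies}
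\label{sec:hierarchies}

This section fixes the SDPs that we compare, in the notation
of~\cite{Gaar}.

\subsection{Lov\'asz Theta Function}

With the feasible regions
\begin{align*}
\ThetaBody^2(G) &= \{(x,X): \diag(X)=x,\
  X_{i,j}=0\ \forall \{i,j\}\in E,\ X-xx^T\succcurlyeq 0\},\\
\CTH^2(G) &= \{X: \trace(X)=1,\
  X_{i,j}=0\ \forall \{i,j\}\in E,\ X\succcurlyeq 0\}
\end{align*}
the two formulations of the theta function read
\begin{align}
\vartheta(G) &= \max\{\one^Tx : (x,X)\in\ThetaBody^2(G)\},
  \tag{$T_{n+1}$}\label{eq:Tn1}\\
\vartheta(G) &= \max\{\one^TX\one : X\in\CTH^2(G)\}.
  \tag{$T_n$}\label{eq:Tn}
\end{align}

\subsection{Definition of the Hierarchies}

The additional constraints come from two polytopes.

\begin{definition}
For a graph $H$ let $\mathcal{S}^+(H)$ be the set of incidence vectors
of its nonempty stable sets, and let
\begin{align*}
\STAB^2(H) &= \conv\bigl(\{0\}\cup
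  \{ss^T : s\in\mathcal{S}^+(H)\}\bigr),\\
\SSTAB^2(H) &= \conv\bigl(\{0\}\cup
  \{ss^T/(s^Ts) : s\in\mathcal{S}^+(H)\}\bigr).
\end{align*}
For $I\subseteq V$ we call $X_I\in\STAB^2(G_I)$ the ESC and
$X_I\in\SSTAB^2(G_I)$ the SESC for $G_I$. Both are void if
$I=\emptyset$.
\end{definition}

\begin{definition}
For a set $J$ of subsets of $V$ let
\begin{align}
\zE{J} &= \max\{\one^Tx : (x,X)\in\ThetaBody^2(G),\
  X_I\in\STAB^2(G_I)\ \forall I\in J\},\label{eq:E}\\
\zC{J} &= \max\{\one^TX\one : X\in\CTH^2(G),\
  X_I\in\STAB^2(G_I)\ \forall I\in J\},\label{eq:C}\\
\zS{J} &= \max\{\one^TX\one : X\in\CTH^2(G),\
  X_I\in\SSTAB^2(G_I)\ \forall I\in J\}.\label{eq:S}
\end{align}
If $J$ consists of all subsets of size $k$, we write $\zE{k}$, $\zC{k}$
and $\zS{k}$. These are the $k$-th levels of the ESH, the CESH and the
SESH.
\end{definition}

The three feasible regions are compact, and each contains the solution
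given by a single vertex, which has value one. So the maxima exist and
are positive.

\section{Comparison of the Hierarchies}
\label{sec:comparison}

We first turn the ESCs and the SESCs into conic constraints and then
deduce both theorems.

\subsection{Exact Subgraph Constraints as Conic Constraints}

For a graph $H$ let
$\CONE^2(H)=\cone\{ss^T : s\in\mathcal{S}^+(H)\}$. This cone contains
both $\STAB^2(H)$ and $\SSTAB^2(H)$. For matrices of small trace the
three sets agree.

\begin{lemma}
\label{lem:cone}
If $Y\in\CONE^2(H)$ and $\trace(Y)\leqslant 1$, then $Y\in\STAB^2(H)$
and $Y\in\SSTAB^2(H)$.
\end{lemma}

\begin{proof}
By definition each of the two polytopes has the form
$\conv\{0,A_1,\dots,A_t\}$, where the $A_i$ generate $\CONE^2(H)$ and
$\trace(A_i)\geqslant 1$. Write $Y=\sum_i\lambda_iA_i$ with
$\lambda_i\geqslant 0$. Then
$\sum_i\lambda_i\leqslant\trace(Y)\leqslant 1$, so $Y$ lies in the
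polytope, with the remaining weight on $0$.
\end{proof}

\subsection{Comparison of the ESH, the CESH and the SESH}

The following statement comprises Theorems~1 and~2 of~\cite{Gaar}.

\begin{theorem}[Gaar]
\label{thm:main}
For every graph $G=(V,E)$ and every set $J$ of subsets of $V$ we have
$\zE{J}\leqslant\zC{J}=\zS{J}$.
\end{theorem}

\begin{proof}
Consider the cone
\[
K=\{X\succcurlyeq 0 : X_{i,j}=0\ \forall\{i,j\}\in E,\
  X_I\in\CONE^2(G_I)\ \forall I\in J\}.
\]
As $\trace(X_I)\leqslant\trace(X)$ for $X\succcurlyeq 0$,
Lemma~\ref{lem:cone} shows that both~\eqref{eq:C} and~\eqref{eq:S} have
the feasible region $\{X\in K:\trace(X)=1\}$. Thus $\zC{J}=\zS{J}$.

Let $(x,X)$ be feasible for~\eqref{eq:E} with value
$\gamma=\one^Tx=\trace(X)>0$. Then $X\succcurlyeq xx^T\succcurlyeq 0$
and $X\in K$. So $X/\gamma$ is feasible for~\eqref{eq:C}, and
\[
\zC{J}\geqslant\frac{\one^TX\one}{\gamma}
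\geqslant\frac{(\one^Tx)^2}{\gamma}=\gamma. \qedhere
\]
\end{proof}

In particular $\zE{k}\leqslant\zC{k}=\zS{k}$ holds on every level $k$.

\subsection{Comparison to Earlier Proofs}

The map $X\mapsto X/\gamma$ and the last displayed estimate are due to
Gruber and Rendl~\cite{GruberRendl}, and Gaar uses them as well. That
homogeneous constraints survive this map is the argument of Galli and
Letchford~\cite{GalliLetchford}. We have not changed this step. The
simplification lies in the treatment of the subgraph constraints, which
takes up most of the original proofs.

For the inequality, Gaar expands each $X_I$ as a convex combination,
defines new multipliers for $X_I/\gamma$, and checks their signs, their
sum and the matrix they represent. In effect this verifies that
$X_I/\gamma$ lies on the segment from $0$ to $X_I$, for which
$\gamma\geqslant 1$ is needed. Even when shortened in this way, the
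argument says nothing about SESCs. For the equality, Gaar proves a
separate lemma~\cite[Lemma~6]{Gaar} by two further changes of
multipliers, one in each direction between the polytopes. In our proof
the single inequality $\sum_i\lambda_i\leqslant\trace(Y)$ replaces all
three changes of multipliers, and any $\gamma>0$ will do.

Taking the trace of a combination of rank-one matrices is not a new
device. It occurs in~\cite[Lemmas~4 and~6]{Gaar} for matrices that are
already known to lie in one of the polytopes, and Gaar and
Pucher~\cite[Lemma~13]{GaarPucher} use such a bound on the multipliers
for a particular solution for Paley graphs. DeCorte, de Oliveira Filho
and Vallentin~\cite[Sections~3 and~7]{DOV} use it for the completely
positive cone. They also strengthen~\eqref{eq:Tn} by the
Boolean-quadratic cone, which is $\CONE^2(H)$ for $H$ without edges.
Our contribution is to identify the CESH and the SESH with one conic
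program of this kind, and to derive Theorem~\ref{thm:main} from that.

\section{Consequences of the Conic Description}
\label{sec:consequences}

The two results of this section are not needed for
Theorem~\ref{thm:main}. They use that Lemma~\ref{lem:cone} also allows
us to scale a matrix up, which the segment argument does not. The first
concerns the inhomogeneous inequalities discussed
in~\cite[Section~3.4]{Gaar}.

\begin{corollary}
\label{cor:redundant}
Let $\STAB^2(G_I)$ be the solution set of finitely many inequalities
$\trace(B_rY)\leqslant b_r$. A matrix $X\in\CTH^2(G)$ satisfies the ESC
for $G_I$ if and only if $X_I$ satisfies those inequalities that have
$b_r=0$.
\end{corollary}

\begin{proof}
All $b_r$ are non-negative because $0\in\STAB^2(G_I)$. So if $X_I$
satisfies the inequalities with $b_r=0$, then $\varepsilon X_I$
satisfies all of them for small $\varepsilon>0$. Hence
$X_I\in\CONE^2(G_I)$, and Lemma~\ref{lem:cone} gives the ESC. The
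converse is clear.
\end{proof}

Thus every inhomogeneous inequality of an ESC can be deleted from the
CESH without changing the feasible region. The second result gives a
case of equality in Theorem~\ref{thm:main}.

\begin{corollary}
\label{cor:transitive}
If $G$ is vertex-transitive and $k\,\zC{k}\leqslant n$, then
$\zE{k}=\zC{k}$.
\end{corollary}

\begin{proof}
Let $c=\zC{k}$. Averaging over the automorphisms of $G$ gives an optimal
solution $Y$ of~\eqref{eq:C} with constant diagonal and constant row
sums, that is, $\diag(Y)=\frac1n\one$ and $Y\one=\frac cn\one$. Put
$X=cY$ and $x=\diag(X)=\frac cn\one$. The matrix $X-xx^T$ maps $\one$ to
$0$ and acts like $X$ on the orthogonal complement of $\one$, so it is
positive semidefinite. For $|I|=k$ we have $X_I\in\CONE^2(G_I)$ and
$\trace(X_I)=kc/n\leqslant 1$, so the ESC holds by
Lemma~\ref{lem:cone}. Therefore $(x,X)$ is feasible for~\eqref{eq:E}
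with value $c$, and Theorem~\ref{thm:main} gives equality.
\end{proof}

For example, the Paley graph on $q$ vertices is vertex-transitive with
$\vartheta(G)=\sqrt q$, see~\cite[Observation~8]{GaarPucher}. As
$\zC{k}\leqslant\vartheta(G)$, its three hierarchies coincide on all
levels $k\leqslant\sqrt q$.

\section{Conclusions}
\label{sec:conclusions}

We have shown that the CESH and the SESH optimize over the trace-one
section of the same cone, and that this cone contains all matrices
feasible for the ESH. Together with the estimate of Gruber and Rendl,
this proves both theorems of~\cite{Gaar} for all graphs and all sets of
subgraphs.

Gaar also asks whether there is a constant $\ell$ such that
$\zC{k+\ell}\leqslant\zE{k}$ for all $G$ and $k$. We do not settle this
question. It would also be interesting to know whether deleting the
inequalities identified in Corollary~\ref{cor:redundant} makes the CESH
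faster in practice.

\end{document}
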